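\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\Pone}{\mathbb{P}^1(\F_q)}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\cmins}{c_{\min}}
\newcommand{\ea}[4]{[\![#1,#2,#3;#4]\!]}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Cd}{\mathcal{C}^{\perp_{\mathrm{s}}}}
\newcommand{\Hull}{\mathrm{Hull}(\mathcal{C})}

\begin{document}
\title{Structure and length of linear stabilizer codes of defect $k$ with
large violation of the entanglement-assisted Singleton bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
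\maketitle

\begin{abstract}
A linear entanglement-assisted stabilizer code on $n$ qudits of dimension
$q$, whose $k$ logical qudits are recovered from any $2k$ of them, can use
fewer entangled pairs than the Singleton bound of Brun, Devetak and Hsieh
demands. Baek, Won and Kim showed that for $2k\le q$, granted the MDS
conjecture, the largest saving is $q+1-2k$ pairs, and they reached it at
$n=2q+2$. We ask which codes reach it. Let the characteristic be at least
five, $q\ge29$ and $6\le2k\le q/3+1$. We prove that, up to permutations and
local Clifford operations, every such code stores a polynomial of degree
less than $2k$. Two qudits for each point of the projective line carry its
value and derivative there. Every other qudit carries its remainder modulo
an irreducible quadratic, and no quadratic is used more than twice. The
lengths that occur are exactly $2q+2\le n\le q^2+q+2$. A recently announced
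classification of arcs extends this to $2k\le q-3$. The proof starts from a
dichotomy for codes that save at least $2q/3$ pairs. For $k\le(q+6)/12$, in
every characteristic, the dichotomy and the MDS conjecture also give the
least number of pairs at every length from $4k$ to $q^2+q+2$.
\end{abstract}

\section{Introduction}

An entanglement-assisted (EA) stabilizer code $\ea{n}{k}{d}{c}_q$ encodes
$k$ qudits of dimension $q$ into $n$ qudits with distance $d$, at the cost
of $c$ maximally entangled pairs~\cite{BDH2006}. We consider codes whose
stabilizer is $\F_q$-linear. The usual estimate of the cost is the
Brun--Devetak--Hsieh (BDH) bound $2(d-1)\le n-k+c$~\cite{BDH2014}. Grassl's
teleportation codes~\cite{Grassl2021} show that it fails at large distance,
where Grassl, Huber and Winter~\cite{GHW2022} replaced it by a weaker bound.

Baek, Won and Kim~\cite{BWK} found where the failure begins. The BDH bound
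holds if fewer than $2k$ qudits suffice for recovery. If $2k$ are needed,
it is violated by at most $M_q(2k)-2k$ pairs, where $M_q(2k)$ is the largest
length of a linear maximum distance separable (MDS) code of dimension $2k$.
The MDS conjecture gives $M_q(2k)=q+1$ for $2k\le q$. This is a theorem for
prime $q$~\cite{Ball2012}, and after~\cite{Fan2026,ChenHuang2026} a proof
for all $q$ has been announced~\cite{MDS}. A code of length $2q+2$, built
from values and derivatives of polynomials, saves exactly $q+1-2k$
pairs~\cite{BWK}.

For classical codes, Segre asked both for the largest length of an MDS code
and for the codes of that length~\cite{BL}. The first question now has its
quantum answer. We take up the second, which does not seem to have been
raised: \emph{Which codes attain the largest violation?} Uniqueness of
Reed--Solomon codes does not settle it. The MDS code found in~\cite{BWK}
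records one of the two coordinates on only $q+1$ qudits, and it says nothing
about the other qudits or their number.

We give the complete list when the characteristic is at least five,
$q\ge29$ and $6\le2k\le q/3+1$. The classification of arcs announced
in~\cite{Arcs} extends the range to $2k\le q-3$. Every code on the list has
$2q+2$ qudits that carry values and derivatives as in~\cite{BWK}. It may
have up to $q^2-q$ further qudits, and each of them belongs to a point of
degree two on the projective line. The largest violation thus persists up
to length $q^2+q+2$ and no further.

The proof begins by showing that a code saving at least $2q/3$ pairs, or
$q/2$ pairs for even $q$, is built on a single arc. It must then either
spend $2k$ points of the arc, as teleportation does, or use every point
twice. Granted the MDS conjecture, this also determines the least
entanglement at all lengths $4k\le n\le q^2+q+2$, for $k\le(q+6)/12$ when
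$q$ is odd and $k\le(q+4)/8$ when $q$ is even. For $k\ge2$, every length
above $q+1$ other than $2q+2$ was left open in~\cite{BWK}.

Section~\ref{sec:prelim} recalls the codes, Sec.~\ref{sec:main} states the
results, and Sec.~\ref{sec:budget} derives the entanglement cost.
Appendix~\ref{app:notation} collects the tools, Appendix~\ref{app:proofs}
gives the proofs, and Appendix~\ref{app:examples} shows that two of the
hypotheses cannot be dropped. No proof uses a computer.

\section{Entanglement-assisted stabilizer codes}\label{sec:prelim}

Let $q$ be a power of the prime $p$. A vector $v\in\F_q^{2n}$ has the
component $(x_t(v),z_t(v))$ at qudit $t$, and its weight is the number of
nonzero components. The symplectic form is
$\langle u,v\rangle=\sum_t\bigl(x_t(u)z_t(v)-z_t(u)x_t(v)\bigr)$. A subspace
$\Cc$ has the dual $\Cd$ and the hull $\Hull=\Cc\cap\Cd$. It defines an
$\ea{n}{k}{d}{c}_q$ code, where
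\[
 \dim\Cd-\dim\Hull=2k,\qquad \dim\Hull=n-k-c,
\]
and $d$ is the least weight in $\Cd\setminus\Hull$~\cite{Galindo2019}. We
specify a code by giving $\Cd$. The elements of $\Cd/\Hull$ are the logical
classes. Two codes are \emph{equivalent} if they differ by a permutation of
the qudits and an element of $\mathrm{SL}_2(\F_q)$ on each qudit. Such
elements are realized by local Clifford operations.

As in~\cite{BWK}, $\sigma=n-k-d+1$ is the Singleton defect,
$\Delta=2(d-1)-(n-k+c)$ is the violation, and $\cmins(n,k,d)$ is the least
$c$ of an $\ea{n}{k}{d}{c}_q$ code. \emph{All codes in this paper have
$k=\sigma\ge1$.} Thus a vector of $\Cd\setminus\Hull$ has at most $2k-1$ zero
components, and
\begin{equation}\label{eq:delta}
 d=n-2k+1,\qquad \Delta=\dim\Hull-2k=n-3k-c .
\end{equation}

An arc of $\PG(\ell-1,q)$ is a set of points any $\ell$ of which are
independent. Arcs are the column sets of MDS codes, so $M_q(\ell)$ is their
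largest size. Let $\Pol_j$ be the space of binary forms of degree $j$ in
$X,Y$, also read as polynomials $P(x,1)$ of degree at most $j$. For
$s\in\F_q$ we write $P(s)$ and $P'(s)$ for the value and the derivative. At
$s=\infty$ they denote the coefficients of $X^j$ and $X^{j-1}Y$. The
functionals $P\mapsto P(s)$ on $\Pol_{\ell-1}$, $s\in\Pone$, form the
standard normal rational curve, and its images under projectivities are the
normal rational curves.

\section{Codes of large violation}\label{sec:main}

We first construct codes and then treat the cases $n<2q+2$ and $n\ge2q+2$.
Table~\ref{tab:summary} gives the outcome. The upper bounds involve the
threshold
\[
 \Delta_0=\begin{cases}2q/3&\text{if $q$ is odd},\\ q/2&\text{if $q$ is even}.\end{cases}
\]

\begin{table}[htbp]
\centering
\caption{The largest violation by length, for $q\ge3$, $2k\le q$ and
$M_q(2k)=q+1$. Condition (R) is stated in Sec.~\ref{sec:long}.}
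\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Length & Largest $\Delta$ & Further hypothesis & By\\
\midrule
$4k\le n\le q+1$ & $n-4k$ & none & \cite{Grassl2021,GHW2022}\\
$q+1\le n\le2q+2-4k$ & $q+1-4k$ & $k=1$ or $q+2-4k\ge\Delta_0$ & Cor.~\ref{cor:cost}\\
$2q+2-4k\le n\le2q+2$ & $\lfloor n/2\rfloor-2k$ & $k=1$ or $q+2-4k\ge\Delta_0$ & Cor.~\ref{cor:cost}\\
$2q+2\le n\le q^2+q+2$ & $q+1-2k$ & none & Cor.~\ref{cor:cost}\\
$n\ge q^2+q+3$ & $\le q-2k$ & (R), $k\ge3$, $p\ge5$, $q\ge29$ & Thm.~\ref{thm:class}\\
$n\ge q^2+q+2k$ & $\le q-2k$ & (R) & Thm.~\ref{thm:pairs}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Codes from points of degree one and two}

Choose a set $S\subseteq\Pone$ of $a$ points and a list $Q_1,\dots,Q_b$ of
monic irreducible quadratics over $\F_q$ in which none appears more than
twice. There are $(q^2-q)/2$ such quadratics, so every $b\le q^2-q$ is
possible. Write $\alpha_i(P)+\beta_i(P)x$ for the remainder of $P$ modulo
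$Q_i$, and fix nonzero scalars $w_s$ and $w_i$. Take two qudits for each
$s\in S$ and one for each $i$. Let $\Cd$ consist of the vectors with
components
\begin{equation}\label{eq:code}
\begin{aligned}
 \text{pair }s:&\quad\bigl(P(s),\,w_sP'(s)+\nu_s\bigr),\quad\bigl(P(s),\,-\nu_s\bigr),\\
 \text{qudit }i:&\quad\bigl(\alpha_i(P),\,w_i\beta_i(P)\bigr),
\end{aligned}
\end{equation}
where $P\in\Pol_{2k-1}$ and $\nu\in\F_q^S$. The symplectic product of two such
vectors depends only on their polynomials. We call the scalars
\emph{admissible} if the resulting form on $\Pol_{2k-1}$ is nondegenerate.

\begin{theorem}[Constructions]\label{thm:codes}
Let $q\ge3$, $k\ge1$ and $0\le b\le q^2-q$.
\begin{itemize}
\item[(i)] For $2k\le a\le q+1$ admissible scalars exist. With any of them,
Eq.~\eqref{eq:code} defines a code with $k=\sigma$, $n=2a+b$ and
$\Delta=a-2k$.
\item[(ii)] For $4k\le a\le q+1$ there is a code with $k=\sigma$, $n=a+b$ and
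$\Delta=a-4k$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:codes}. A quadratic factor takes two units
of the degree of $P$, and so it may be allowed to cause two zero components.
For $b=0$ and $a=q+1$, part (i) is the construction of~\cite{BWK}, whose
argument for the scalars we follow. For $b=0$, part (ii) is Grassl's
construction~\cite{Grassl2021}. Evaluation at points of higher degree is a
known device for classical codes~\cite{XNL1999}. Geometrically the $Q_i$ are
imaginary chords of the normal rational curve, which also give additive MDS
codes~\cite{PS2026}.

\subsection{The case \texorpdfstring{$n<2q+2$}{n < 2q+2}}

If $\Delta>0$, each qudit $t$ in the support of the hull carries a nonzero
linear functional $f_t$ of the logical class, defined up to a scalar. It is
shown in~\cite{BWK} that some $\dim\Hull$ of these points form an arc. When
the violation is large, all of them do.

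\begin{theorem}[Two types of code]\label{thm:types}
Let a code have $k=\sigma$ and $\Delta>0$, and if $k\ge2$ let
$\Delta\ge\Delta_0$. Then the set of all points $f_t$ is an arc
$\mathcal A$ of $\PG(2k-1,q)$, and at least one of the following holds.
\begin{itemize}
\item[(a)] $\dim\Hull\le|\mathcal A|-2k$, and so
$\Delta\le\min(n,M_q(2k))-4k$.
\item[(b)] Every point of $\mathcal A$ is carried by at least two qudits, and
$\Delta\le\min(\lfloor n/2\rfloor,q+1)-2k$.
\end{itemize}
\end{theorem}

The proof (Appendix~\ref{app:types}) uses that a large arc has only one
completion. Orthogonality of the hull to $\Cd$ then produces linear relations
among the points of $\mathcal A$. Either these relations cost $2k$ dimensions
of the hull, or they cancel between qudits that carry the same point. The
theorem holds at every length. For $n<2q+2$ and $M_q(2k)=q+1$ it says that,
under its hypotheses, no code improves on both families of
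Theorem~\ref{thm:codes}.

\subsection{The case \texorpdfstring{$n\ge2q+2$}{n >= 2q+2}}\label{sec:long}

We turn to codes with $\Delta=q+1-2k$, under the following condition.
\begin{itemize}
\item[(R)] $k\ge2$, and either $q+1-2k\ge\Delta_0$, or $2k\le q-2$ and every
arc of $q+1$ points in $\PG(2k-1,q)$ is a normal rational curve.
\end{itemize}
The first alternative reads $2k\le q/3+1$ for odd $q$ and $2k\le q/2+1$ for
even $q$. It too implies $2k\le q-2$. By the result announced
in~\cite[Cor.~7]{Arcs}, the second holds for all $4\le2k\le q-3$ when
$p\ge5$. The theorems of this subsection do not assume the MDS conjecture.

\subsubsection{The qudits in the support of the hull}

\begin{theorem}[Values and derivatives are forced]\label{thm:pairs}
Assume (R), and let a code have $k=\sigma$ and $\Delta=q+1-2k$.
\begin{itemize}
\item[(i)] The hull is spanned by $q+1$ vectors of weight two with disjoint
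supports, and
\[
 2q+2\le n\le q^2+q+2k-1 .
\]
\item[(ii)] If $q$ is odd, then up to equivalence the components on these
$q+1$ pairs of qudits are those of Eq.~\eqref{eq:code}, with $S=\Pone$ and
nonzero scalars $w_s$.
\end{itemize}
\end{theorem}

A classical arc loses a point each time it is projected from one of its
points. Here the second qudit over that point supplies a replacement, so the
arc reaches the plane with all $q+1$ points. Counting in this plane gives the
bound on $n$, and Segre's theorem on ovals gives part (ii)
(Appendix~\ref{app:pairs}).

\subsubsection{The remaining qudits}

\begin{theorem}[Classification]\label{thm:class}
Assume (R), and let $k\ge3$, $p\ge5$ and $q\ge29$. A code has $k=\sigma$ and
$\Delta=q+1-2k$ if and only if it is equivalent to a code~\eqref{eq:code} with
$S=\Pone$ and admissible scalars. Such a code of length $n$ exists if and
only if
\[
 2q+2\le n\le q^2+q+2 .
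\]
\end{theorem}

A qudit outside the support of the hull vanishes on a space of polynomials of
codimension at most two. This space cannot contain a polynomial that already
has $2k-1$ zero components on the pairs. We show in Appendix~\ref{app:class}
that its members must then share an irreducible quadratic factor. The question
reduces to quartics, which is why the bound on $q$ does not grow with $k$.

\subsubsection{Two logical qudits}

For $k=2$ other qudits are possible (Appendix~\ref{app:examples}). For odd $q$
the set of lengths can still be determined, and it depends on the
characteristic.

\begin{proposition}[Lengths for $k=2$]\label{prop:k2}
Let $q\ge9$ be odd. A code of length $n$ with $k=\sigma=2$ and $\Delta=q-3$
exists if and only if $2q+2\le n\le q^2+q+2$, or $p=3$ and $n=q^2+q+3$.
\end{proposition}

\section{Implications for entanglement cost}\label{sec:budget}

Theorems~\ref{thm:codes} and~\ref{thm:types} give matching bounds on the
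number of pairs.

\begin{corollary}[Least entanglement]\label{cor:cost}
Let $q\ge3$, $2k\le q$ and $M_q(2k)=q+1$. If $k=1$ or $q+2-4k\ge\Delta_0$,
then
\[
 \cmins(n,k,n-2k+1)=\begin{cases}
 k & \text{if } 4k\le n\le q+1,\\
 n+k-q-1 & \text{if } q+1\le n\le2q+2-4k,\\
 \lceil n/2\rceil-k & \text{if } 2q+2-4k\le n\le2q+2,\\
 n-k-q-1 & \text{if } 2q+2\le n\le q^2+q+2.
 \end{cases}
\]
The last line holds for every $k$ with $2k\le q$ and $M_q(2k)=q+1$.
\end{corollary}

The first line, the length $2q+2$, and the lengths $n\ge2q+1$ for $k=1$ were
known~\cite{BWK}. The lower bound given there is $\max(k,n-k-q-1)$. In the
second range the true cost exceeds $n-k-q-1$ by $2k$ pairs, because each qudit
added to the longest teleportation code costs a full pair. In the third range
the gap closes by one pair for every two qudits. In the last range the lower
bound of~\cite{BWK} is exact. Table~\ref{tab:example} gives an instance over a
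prime field, where no announced result is needed.

\begin{table}[htbp]
\centering
\caption{The least number of pairs for $q=31$, $k=3$ and $d=n-5$.}
\label{tab:example}
\begin{tabular}{lrrrrrrr}
\toprule
$n$ & 32 & 38 & 52 & 58 & 64 & 994 & 995\\
\midrule
BDH estimate & 23 & 29 & 43 & 49 & 55 & 985 & 986\\
Lower bound of~\cite{BWK} & 3 & 3 & 17 & 23 & 29 & 959 & 960\\
$\cmins$ & 3 & 9 & 23 & 26 & 29 & 959 & $\ge961$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

Under the hypotheses of Theorem~\ref{thm:class}, a code of largest violation
is determined by a list of irreducible quadratics and a choice of scalars.
The parameters alone force the stabilizers of weight two and the derivatives
used in~\cite{BWK}. They also bound the length, in contrast with $k=1$, where
the largest violation occurs at arbitrarily large lengths~\cite{BWK}.

Several cases are not covered. We do not know whether Theorem~\ref{thm:types}
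needs the threshold $\Delta_0$. Without it, the two middle lines of
Corollary~\ref{cor:cost} would hold for all $4k\le q+1$. In characteristics
two and three we have no complete list, and for $k\ge3$
Theorems~\ref{thm:codes} and~\ref{thm:pairs} fix the largest length only to
within $2k-3$. The least entanglement beyond length $q^2+q+2$ is in general
undetermined, and we say nothing new about $2k>q$.

\appendix
\section{Notation and preliminaries}\label{app:notation}

In the appendices $\ell=2k$, $m=\dim\Hull=\ell+\Delta$ and $V=\Cd/\Hull$. We
put $\lambda_s=X-sY$, $\lambda_\infty=Y$ and
$\Lambda_J=\prod_{s\in J}\lambda_s$. A root of a form is \emph{rational} if it
lies in $\Pone$.

\subsection{Facts on arcs}

We use four known results. A tangent of a planar arc is a line that meets it
in exactly one point.
\begin{itemize}
\item[(F1)] For odd $q$, an arc of $q+1$ points in $\PG(2,q)$ is a
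conic~\cite{Segre1955}.
\item[(F2)] If $q\ge r+1$, an arc of $r+2$ points in $\PG(r-1,q)$ lies on a
unique normal rational curve~\cite[Lemma~5]{BL}.
\item[(F3)] Let $r\ge4$ and $q\ge r+1$. If an arc of $\PG(r-1,q)$ has $r-2$
points such that its projection from any $r-3$ of them lies on a conic, then
it lies on a normal rational curve~\cite[Cor.~25]{BL}.
\item[(F4)] Let $\mu=1$ for even $q$ and $\mu=2$ for odd $q$. For a planar arc
of $q+2-\tau\ge\mu\tau+2$ points there is a form $\Phi$ of degree $\mu\tau$ on
the lines of the plane with the following property. On the pencil of lines
through any point of the arc, $\Phi$ vanishes exactly at the $\tau$ tangents,
each with multiplicity $\mu$. This is Segre's
envelope~\cite[Thm.~7]{BLtensors}.
\end{itemize}
We also use the elementary bound $M_q(r)\le q+r-1$~\cite[Thm.~13]{BL}.

\subsection{The functionals of a code}

The next lemma is taken from~\cite{BWK}. We include its short proof.

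\begin{lemma}[Functionals]\label{lem:fun}
Let $\Delta>0$. After an equivalence, every $x_t$ vanishes on $\Hull$. For $t$
in the support of $\Hull$, let $f_t$ be the functional that $x_t$ induces on
$V$, and let $g_t\ne0$ be the restriction of $z_t$ to $\Hull$.
\begin{itemize}
\item[(i)] If at most $\ell$ qudits have independent $g_t$, they have
independent $f_t$.
\item[(ii)] $\sum_tg_t(\rho)f_t=0$ for every $\rho\in\Hull$.
\end{itemize}
\end{lemma}

\begin{proof}
A vector of $\Cd$ that vanishes on $\ell$ qudits lies in $\Hull$. So on any
$\ell$ qudits the restriction of $\Hull$ has codimension $\ell$ in that of
$\Cd$, and hence dimension at most $\ell$. Suppose the restriction to one
qudit had dimension two. As $m>\ell$, adding qudits that each raise the
dimension would reach dimension $\ell+1$ or more with at most $\ell$ qudits,
a contradiction. So we can rotate the restriction at each qudit into the
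$z$-axis.

For (i), extend the set to $\ell$ qudits with independent $g_t$. A class on
which their $f_t$ vanish has a representative whose $z_t$ vanish there as
well, so it is the zero class. Part (ii) states that $\rho$ is orthogonal to
$\Cd$.
\end{proof}

By (i), every $f_t$ is nonzero, and qudits that carry the same point $f_t$
have proportional $g_t$. We call such qudits \emph{partners}. A \emph{basis}
is a set $T$ of $m$ qudits whose $g_t$ form a basis of the dual space of
$\Hull$. Its points form an arc of size $m$, so $m\le M_q(\ell)$.

Fix a basis $T$. Every class has a unique \emph{reduced} representative, with
$z_t=0$ for all $t\in T$, and it depends linearly on the class. For each of
the $n$ qudits let $U_t\le V$ consist of the classes whose reduced
representative vanishes at $t$. Then $U_t$ has codimension at most two, and
$U_t=\ker f_t$ for $t\in T$. For $I\subset T$ with $|I|<\ell$, the space
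$V_I=\bigcap_{t\in I}U_t$ has dimension $\ell-|I|$. The distance gives
\begin{equation}\label{eq:budget}
 \#\{t\notin I: v\in U_t\}\le\ell-1-|I|\qquad\text{for }0\ne v\in V_I .
\end{equation}
If $t'$ is a partner of a qudit in $I$, then $f_{t'}$ vanishes on $V_I$. In
that case $U_{t'}\cap V_I$ is cut out of $V_I$ by a single equation.

\section{Proofs}\label{app:proofs}

\subsection{Constructions}\label{app:codes}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
(i) \emph{Distance.} Let $P\ne0$. The two $z$-components on pair $s$ add up to
$w_sP'(s)$. So the pair has no zero component if $P(s)\ne0$, at most one if
$s$ is a simple root, and at most two if it is a multiple root. Qudit $i$
vanishes only if $Q_i$ divides $P$, and each quadratic occurs at most twice.
The number of zero components is therefore at most the degree $\ell-1$ of the
form $P$. Equality holds for a form with $\ell-1$ distinct roots in $S$ and
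$\nu=0$.

\emph{Hull.} The vectors with $P=0$ form a space of dimension $a$ orthogonal
to $\Cd$. The form induced on $\Pol_{\ell-1}$ is
$\sum_sw_s\omega_s+\sum_iw_i\omega_i$. Here $\omega_s$ is the exterior product
of value and derivative at $s$, and $\omega_i=\alpha_i\wedge\beta_i$. Each
summand has rank two, so in a suitable basis it occupies a single entry above
the diagonal. The Pfaffian therefore has degree at most one in each scalar.

Set $k$ of the $w_s$ equal to $1$ and all other scalars equal to $0$. This
gives a nondegenerate form, since values and derivatives at $k$ points
determine $P$. So the Pfaffian is a nonzero polynomial. As $\F_q^\times$ has at
least two elements, it does not vanish for all nonzero scalars. For admissible
scalars the hull consists of the vectors with $P=0$, and Eq.~\eqref{eq:delta}
gives $\Delta=a-2k$.

(ii) Keep the $b$ qudits of Eq.~\eqref{eq:code}, with $w_i=1$, and take one
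qudit for each $s\in S$. Let $F=\{(P(s))_{s\in S}:P\in\Pol_{\ell-1}\}$, an MDS
code. On these $a$ qudits take
\[
 x=(P(s))_{s\in S},\qquad z\in\zeta(P)+F^\perp ,
\]
for a linear map $\zeta:\Pol_{\ell-1}\to\F_q^S$. Evaluation on $S$ is
injective, so $\sum_sP(s)\zeta(\tilde P)_s$ can be made any bilinear form in
$P,\tilde P$. We may thus choose $\zeta$ so that the total symplectic form on
$\Pol_{\ell-1}$ is nondegenerate. The hull is then $F^\perp$, of dimension
$a-\ell$. As in (i), a vector with $P\ne0$ has at most $\ell-1$ zero
components. Equality occurs, because $F^\perp$ is MDS of dimension at least
$\ell$ and can clear the $z$-components at any $\ell-1$ roots.
\end{proof}

\subsection{The case \texorpdfstring{$n<2q+2$}{n < 2q+2}}\label{app:types}

An \emph{extension point} of an arc is a point outside it whose addition
leaves an arc. The following lemma is a form of the unique completion theorems
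of Segre and Sz\H{o}nyi~\cite[Ch.~10]{Hirschfeld} and of Blokhuis, Bruen and
Thas~\cite{BBT1990}. We derive the version we need from (F4).

\begin{lemma}[Unique completion]\label{lem:complete}
Let $\ell\ge3$, and let $A$ be an arc of $\PG(\ell-1,q)$ with
$|A|\ge\Delta_0+\ell-1$. Then $A$ together with all its extension points is an
arc.
\end{lemma}

\begin{proof}
By induction it suffices to show that $A\cup\{y,y'\}$ is an arc for distinct
extension points $y,y'$. Otherwise a hyperplane contains $y$, $y'$ and a set
$B$ of $\ell-2$ points of $A$. The line $yy'$ meets the span of $B$ in exactly
one point. Choose $e\in B$ such that this point is not in the span of
$B\setminus\{e\}$, and project from $B\setminus\{e\}$. We obtain a planar arc of
$K\ge\Delta_0+2$ points with two distinct extension points, again called $y$ and
$y'$, on a line through its point $e$.

Put $\tau=q+2-K$. Then $\mu\tau\le\mu(q-\Delta_0)=\Delta_0\le K-2$, so (F4)
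applies. Let $L_y$ be the linear form that vanishes on the lines through $y$.
The $K$ lines joining $y$ to the arc are distinct tangents, and $K>\deg\Phi$.
Hence $L_y$ divides $\Phi$. If $\mu=2$, then $\Phi/L_y$ still vanishes at these
$K$ lines, because $L_y$ has only a simple zero on the pencil through a point of
the arc. So $L_y^\mu$ divides $\Phi$ in both cases, and likewise $L_{y'}^\mu$. On
the pencil through $e$, the form $\Phi$ now vanishes at the line $yy'$ with
multiplicity at least $2\mu$. This contradicts (F4).
\end{proof}

\begin{lemma}[Codes on one arc]\label{lem:arc}
Let $\Delta>0$, and suppose that the set $\mathcal A$ of all points $f_t$ is an
arc. Then either $m\le|\mathcal A|-\ell$, or every qudit in the support of
$\Hull$ has a partner and $m\le q+1$. If $m=q+1$ and $k\ge2$, then
$|\mathcal A|=q+1$ and every such qudit has exactly one partner.
\end{lemma}

\begin{proof}
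For each $y\in\mathcal A$ choose a qudit that carries $y$, and call its
functionals $f_y$ and $g_y$. The $g_y$ span the dual space of $\Hull$. Collecting
partners in Lemma~\ref{lem:fun}(ii) gives scalars $\gamma_y$ with
\[
 \sum_{y\in\mathcal A}\gamma_y\,g_y(\rho)\,f_y=0\qquad(\rho\in\Hull),
\]
where $\gamma_y=1$ if only one qudit carries $y$. Let
$\mathcal A_1=\{y:\gamma_y\ne0\}$, and suppose it is not empty. The vectors
$(\gamma_yg_y(\rho))_{y\in\mathcal A_1}$ form a nonzero space of linear relations
among points of an arc. So $|\mathcal A_1|>\ell$, and this space has dimension at
most $|\mathcal A_1|-\ell$. Its dimension is the rank of the $g_y$ with
$y\in\mathcal A_1$. The other $g_y$ add at most $|\mathcal A\setminus\mathcal A_1|$
to the rank, so $m\le|\mathcal A|-\ell$.

If $\mathcal A_1$ is empty, every qudit in the support has a partner. Take a basis
$T$ and $I\subset T$ with $|I|=\ell-2$, so that $\dim V_I=2$. The space
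$U_t\cap V_I$ is nonzero for $t\in T\setminus I$ and for every partner $t$ of a
qudit in $I$. By Eq.~\eqref{eq:budget}, no two of these spaces share a nonzero
vector. Hence
\begin{equation}\label{eq:line}
 m-|I|+\#\{\text{partners of qudits in }I\}\le q+1 ,
\end{equation}
and in particular $m\le q+1$.

Now let $m=q+1$ and $k\ge2$. The first case is impossible, as
$|\mathcal A|\le q+\ell-1$. Every qudit of the support belongs to some $I$ for
some basis, so by Eq.~\eqref{eq:line} it has exactly one partner. The spaces
counted in Eq.~\eqref{eq:line} then cover $V_I$.

Suppose a qudit $u$ carries a point that no qudit of $T$ carries. Exchange $u$ for
a qudit of $T$ to get a basis $T'$, and take $I\subset T\cap T'$. Choose a nonzero
$v\in V_I$ with $f_u(v)=0$. Since $\mathcal A$ is an arc, $v\notin U_t$ for
$t\in T\setminus I$. So $v\in U_{t'}$ for the partner $t'$ of some $t\in I$. The
reduced representatives of $v$ for $T$ and for $T'$ differ by a hull vector that
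vanishes at $t$, and hence at $t'$. The one for $T'$ therefore vanishes on the
$\ell$ qudits of $I\cup\{t',u\}$, which is impossible. Thus $|\mathcal A|=q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
For $k=1$ every set of points of $\PG(1,q)$ is an arc. Let $k\ge2$. Take a basis
$T$ and a maximal arc $\hat A$ that contains its points. Let $u\notin T$ be a qudit
in the support of the hull, and choose $t\in T$ such that
$(T\setminus\{t\})\cup\{u\}$ is a basis. The points of $T\setminus\{t\}$ form an arc
$A$ of size $m-1\ge\Delta_0+\ell-1$. Both $f_u$ and all points of
$\hat A\setminus A$ are extension points of $A$. By Lemma~\ref{lem:complete},
$\hat A\cup\{f_u\}$ is an arc, so $f_u\in\hat A$.

Thus $\mathcal A\subseteq\hat A$ is an arc, and Lemma~\ref{lem:arc} applies. In its
first case use $|\mathcal A|\le\min(n,M_q(\ell))$. In its second case use
$n\ge2|\mathcal A|\ge2m$.
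\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
For the last line, Theorem~\ref{thm:codes}(i) with $a=q+1$ gives the codes, and
$m\le M_q(\ell)=q+1$ gives the lower bound.

Under the further hypothesis, $4k\le q+1$. The codes for the first two lines come
from Theorem~\ref{thm:codes}(ii) with $a=\min(n,q+1)$. Those for the third come
from Theorem~\ref{thm:codes}(i) with $a=\lfloor n/2\rfloor$. The first line is
optimal because $c\ge k$ whenever $d-1\ge n/2$~\cite[Cor.~9]{GHW2022}. A code with
fewer pairs than in the second or third line would have
$m>\max(q+1-2k,\lfloor n/2\rfloor)$. Then $\Delta\ge q+2-4k\ge1$, so
Theorem~\ref{thm:types} applies, and both of its alternatives fail.
\end{proof}

\subsection{The case \texorpdfstring{$n\ge2q+2$}{n >= 2q+2}: the support of the hull}\label{app:pairs}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
\emph{One arc.} Here $m=q+1$. Under the first alternative of (R), the points $f_t$
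form an arc by Theorem~\ref{thm:types}. Under the second, the points of each basis
form a normal rational curve. Two bases that differ in one qudit share
$q\ge\ell+2$ points, so by (F2) they give the same curve. Every qudit of the
support can be exchanged into a fixed basis, so again the points form an arc.

By Lemma~\ref{lem:arc}, the support consists of a basis $T$ and one partner $t'$
for each $t\in T$. The basis of $\Hull$ dual to the $g_t$, $t\in T$, has the
supports $\{t,t'\}$. In particular $n\ge2q+2$. Let $\phi_t(v)$ be the
$z$-component at $t'$ of the reduced representative of $v$, so that
$U_{t'}=\ker f_t\cap\ker\phi_t$.

\emph{Length.} Take $I\subset T$ with $|I|=\ell-3$, so that $\dim V_I=3$. By
Eq.~\eqref{eq:budget}, any three of the $q+1$ functionals
\begin{equation}\label{eq:oval}
 f_t\quad(t\in T\setminus I),\qquad\phi_t\quad(t\in I)
\end{equation}
are independent on $V_I$. Their kernels are $q+1$ lines in the projective plane of
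$V_I$, no three concurrent. Exactly $q(q+1)/2$ points lie on two of these lines,
$q+1$ points on one, and $q(q-1)/2$ points on none.

There are $n-(q+1)-(\ell-3)$ qudits that are neither in $T$ nor partners of qudits
in $I$. For each of them $U_t$ contains at least one point of the plane. By
Eq.~\eqref{eq:budget}, a point on $j$ of the lines lies in at most $2-j$ of these
spaces. Therefore
\begin{equation}\label{eq:plane}
 n-(q+1)-(\ell-3)\le(q+1)+q(q-1),
\end{equation}
which proves (i).

\emph{Values.} Let $q$ be odd. By (F1), the functionals~\eqref{eq:oval} form a conic
for every $I$. Restriction to $V_I$ is projection from the points of $I$, so by (F3)
the arc is a normal rational curve. We may thus identify $V$ with $\Pol_{\ell-1}$ and
$T$ with $\Pone$, in such a way that $f_s$ is a multiple of $P\mapsto P(s)$.

\emph{Derivatives.} Fix $s$, and identify $\ker f_s=\lambda_s\Pol_{\ell-2}$ with
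$\Pol_{\ell-2}$. On this space consider the $q$ evaluations at the points other than
$s$, together with $\psi(P)=\phi_s(\lambda_sP)$. They form an arc by
Eq.~\eqref{eq:budget} with $I=\{s\}$. For $\ell=4$ this arc is one of the
conics~\eqref{eq:oval}. For $\ell\ge6$ its projection from any $\ell-4$ of the
evaluations lies on such a conic, and (F3) applies. So it is a normal rational curve
that shares $q\ge\ell+1$ points with the standard one. By (F2), $\psi$ is a nonzero
multiple of evaluation at $s$. This means that
\[
 \phi_s(P)=w_sP'(s)+\theta_sP(s)\qquad\text{with }w_s\ne0 .
\]

\emph{Normal form.} Apply diagonal elements of $\mathrm{SL}_2(\F_q)$ so that both
qudits of pair $s$ have $x$-component $P(s)$. This only rescales $\phi_s$. By
Lemma~\ref{lem:fun}(ii), the hull vector on the pair then has $z$-components
proportional to $(1,-1)$. So the two $z$-components of any representative add up to
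$\phi_s(P)$. The map $(x,z)\mapsto(x,z-\theta_sx)$ on one of the two qudits removes
$\theta_s$ and gives Eq.~\eqref{eq:code}.
\end{proof}

\subsection{The case \texorpdfstring{$n\ge2q+2$}{n >= 2q+2}: the remaining qudits}\label{app:class}

Members of a space of forms are nonzero and are counted up to scalars. Counting the
split members of a pencil of cubics through a curve of genus at most one, as we do in
step (ii) below, is familiar from the geometry of the twisted cubic~\cite{BPS2022}.

\begin{lemma}[Quartics]\label{lem:quartic}
Let $p\ge5$ and $q\ge29$. Let $W\le\Pol_4$ have dimension three, and suppose that no
member has four distinct rational roots. Then $W=R\,\Pol_2$ for a quadratic form $R$
that is irreducible or has a double root.
\end{lemma}

\begin{proof}
A bar denotes extension of scalars to the algebraic closure.

\emph{(i) Triple roots.} Let $E$ be the set of $e\in\mathbb P^1(\bar\F_q)$ such that
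$\lambda_e^3$ divides a member of $\bar W$. It is the zero set of the determinant of
$\lambda_e^3\bar\Pol_1\to\bar\Pol_4/\bar W$, a form of degree six in $e$. To see that
this form is nonzero, take a basis of $W$ made of monic polynomials of distinct
degrees. The leading coefficient of their Wronskian is the product of the differences
of the degrees, which is nonzero as $p\ge5$. Every finite point of $E$ is a root of the
Wronskian. So $E$ is finite, and $|E|\le6$.

\emph{(ii) Pencils of cubics.} Fix a rational point $s\notin E$. The first three Taylor
coefficients at $s$ are coordinates on $W$. Hence
$W_s=\{C\in\Pol_3:\lambda_sC\in W\}$ has dimension two, and exactly one of its $q+1$
members vanishes at $s$. No other member has three distinct rational roots. We claim
that
\begin{itemize}
\item[(A)] the members of $W_s$ have a common quadratic factor, or
\item[(B)] $\bar W_s$ contains $\lambda_e^3$ and $\lambda_{e'}^3$ for some $e\ne e'$.
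\end{itemize}

Suppose first that the greatest common divisor of $W_s$ is a linear form $\lambda_u$.
Then $u$ is rational and $u\ne s$. The quotients form a pencil of quadratics without a
common root, so each rational point is a root of exactly one of them. At most two of
them have a double root, one vanishes at $u$ and one at $s$. These have at most six
roots in all. Any other rational point gives a member of $W_s$ with three distinct
rational roots different from $s$, which is excluded.

Suppose next that $W_s$ has no common root. It then defines a tamely ramified map
$\mathbb P^1\to\mathbb P^1$ of degree three. If no member of $\bar W_s$ has a root of
multiplicity exactly two, the Riemann--Hurwitz formula gives two totally ramified
points, which is (B). So assume there is such a member, and move its double root to
$0$. The discriminant of $c_3x^3+c_2x^2+c_1x+c_0$ is $-4c_2^3c_0$ plus terms of degree
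at least two in $c_0,c_1$. At this member $c_0=c_1=0\ne c_2$, and $c_0$ does not vanish
on the whole pencil. So the discriminant is a binary quartic $D$ on $W_s$ with a simple
zero over $\bar\F_q$.

Let $\chi$ be the quadratic character. As $D$ is not a constant times a square, the
Hasse--Weil bound gives $|\sum\chi(D)|\le2\sqrt q$, where the sum runs over the $q+1$
members. Let $r\le4$ members have $D=0$. Each of them has at most two distinct roots.
Among the others, let $N_j$ have exactly $j$ rational roots. A squarefree cubic has
exactly one rational root if and only if its discriminant is a nonsquare. Every
rational point is a root of exactly one member. Therefore
\[
 2N_1\le q+1-r+2\sqrt q,\qquad q+1\le N_1+3N_3+2r .
\]
It follows that $6N_3\ge q-11-2\sqrt q>6$. So two members have three distinct rational
roots, which is excluded. The claim is proved.

\emph{(iii) A common factor.} In case (B), $\bar W$ contains $\lambda_s\lambda_e^3$ and
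$\lambda_s\lambda_{e'}^3$, so $e,e'\in E$. It cannot contain both
$\lambda_e^3\bar\Pol_1$ and $\lambda_{e'}^3\bar\Pol_1$, whose sum has dimension four.
Hence one of $e,e'$ is a triple root of only one member of $\bar W$, and that point
determines $s$. So (B) occurs for at most six points $s$, and (A) holds for at least
$q+1-12>3$ points.

For each of these, $W\supseteq C_s\Pol_1$ for a cubic $C_s$ that vanishes at $s$. Two of
these cubics, $C$ and $C'$, are not proportional. The spaces $C\Pol_1$ and $C'\Pol_1$
meet inside $W$, so $CL'=C'L$ for independent linear forms $L,L'$. Then $C=RL$ and
$C'=RL'$ for a quadratic form $R$, and
$W=R(L\Pol_1+L'\Pol_1)=R\,\Pol_2$. By hypothesis $R$ does not have two distinct rational
roots.
\end{proof}

Call a form \emph{full} if it is a product of rational linear factors, none of which
occurs more than twice.

\begin{lemma}[Spaces without full forms]\label{lem:full}
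Let $p\ge5$, $q\ge29$ and $6\le\ell\le q$. If $U\le\Pol_{\ell-1}$ has codimension at most
two and contains no full form, then $U=Q\,\Pol_{\ell-3}$ for an irreducible quadratic
$Q$.
\end{lemma}

\begin{proof}
For a set $J$ of $\ell-5$ rational points, put
$W^J=\{P\in\Pol_4:\Lambda_JP\in U\}$. It has dimension at least three, and no member has
four distinct rational roots. By Lemma~\ref{lem:quartic}, each of its subspaces of
dimension three has the form $R\,\Pol_2$. There are only $q^2+q+1$ spaces of this form,
fewer than the hyperplanes of a space of dimension four. So $W^J=R_J\Pol_2$, where $R_J$
is irreducible or has a double root.

A rational root $e$ of $R_J$ must lie in $J$. Otherwise $U$ would contain the full form
$\Lambda_J\lambda_e^2\lambda_u\lambda_{u'}$, for any distinct rational $u,u'\ne e$. So for
every rational $s\notin J$,
\[
 \{C\in\Pol_3:\Lambda_{J\cup\{s\}}C\in U\}=R_J\Pol_1 .
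\]
The left side depends only on $J\cup\{s\}$. Hence, up to a scalar, $R_J$ does not change
when one point of $J$ is exchanged, and it is the same form $Q$ for all $J$. Every
rational point is avoided by some $J$, so $Q$ is irreducible.

The $\Lambda_J$ span $\Pol_{\ell-5}$ by Lagrange interpolation, so
$U\supseteq Q\,\Pol_{\ell-3}$. If $U$ were larger, it would have codimension at most one,
and $W^J$ would have dimension at least four.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
By Theorem~\ref{thm:codes}(i), the codes~\eqref{eq:code} with $S=\Pone$ and admissible
scalars have the stated parameters, and they exist at all the stated lengths.

Conversely, bring a code with $\Delta=q+1-2k$ to the form of
Theorem~\ref{thm:pairs}(ii). At a qudit $t$ outside the support of the hull, the
component depends only on the class $P$. It is a linear map
$\Pol_{\ell-1}\to\F_q^2$ with kernel $U_t$. For a full form $P$, the vector with $\nu=0$
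has $\ell-1$ zero components on the pairs, so $P\notin U_t$. By Lemma~\ref{lem:full},
$U_t=Q_t\Pol_{\ell-3}$ with $Q_t$ irreducible. The component is thus an invertible linear
function of the remainder of $P$ modulo $Q_t$. An element of $\mathrm{SL}_2(\F_q)$ brings
it to the form~\eqref{eq:code}.

Suppose a quadratic $Q$ occurs at $j$ qudits. For a set $J$ of $\ell-3$ rational points,
the class $Q\Lambda_J$ has a vector with $j+\ell-3$ zero components. So $j\le2$, and
$n\le2q+2+(q^2-q)$. The scalars are admissible because the symplectic form is
nondegenerate on $\Cd/\Hull$.
\end{proof}

\subsection{Two logical qudits}

\begin{proof}[Proof of Proposition~\ref{prop:k2}]
Condition (R) holds, since $q-3\ge2q/3$. By Theorems~\ref{thm:codes}
and~\ref{thm:pairs}, only $n=q^2+q+3$ is in question.

Let $p=3$. Take the code~\eqref{eq:code} with $S=\Pone$ and $b=q^2-q$, and add a qudit
that carries the coefficients of $X^2Y$ and $XY^2$, the second with a nonzero scalar.
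This qudit vanishes only on the multiples of the cubes $\lambda_s^3$. A vector in such a
class has at most two other zero components. The scalars can be chosen as in
Theorem~\ref{thm:codes}(i), and we obtain a code of length $q^2+q+3$.

Conversely, let a code of this length be in the form of Theorem~\ref{thm:pairs}(ii).
Equality holds in Eq.~\eqref{eq:plane} for every $I=\{s\}$. So each space $U_t$ counted
there meets $V_I=\lambda_s\Pol_2$ in exactly one point, and every point is covered as
often as Eq.~\eqref{eq:budget} allows. The partner of $u\ne s$ covers
$\lambda_s\lambda_u^2$. The $q^2-q+1$ qudits outside the support therefore cover
$\lambda_s^3$ once, each $\lambda_sQ$ with $Q$ irreducible twice, and nothing else in
$V_I$.

Each of their spaces $U_t$ is thus a line of $\PG(3,q)$, whose $q+1$ points are obtained
one for each $s$. As multisets of points, these $q^2-q+1$ lines add up to the $q+1$ cubes
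together with two copies of each of the $(q^2-q)/2$ lines $Q\,\Pol_1$. A line meets a plane
in $1$ or $q+1$ points. So the number of cubes in any plane is $1$ modulo $q$. If $p\ne3$,
the plane on which the coefficient of $X^2Y$ vanishes contains exactly the two cubes $X^3$
and $Y^3$, a contradiction.
\end{proof}

\section{Examples and comparisons}\label{app:examples}

\subsection{Even characteristic}

Theorem~\ref{thm:pairs}(ii) fails for some even $q$. Let $q=2^h$ and $\theta=2^e$, with
$\gcd(e,h)=1$ and $1<e<h-1$, for instance $q=32$ and $\theta=4$. The points
$u\otimes u^\theta$, $u\in\Pone$, form Segre's arc in $\PG(3,q)$~\cite[Example~10]{BL}. It
is not a normal rational curve. Indeed, its projection $\{(1,s,s^\theta)\}$ lies on no
conic, because the exponents $0,1,2,\theta,\theta+1,2\theta$ are distinct and less than
$q$.

Take the bilinear forms $B$ on $\F_q^2$ as logical classes. On the pair of $u$, replace
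value and derivative by $B(u,u^\theta)$ and $B(u',u^\theta)$, where $u'$ is independent of
$u$. If both vanish for some $u$ and $B\ne0$, then $B$ has rank one. The first functional
then vanishes on at most one other pair, and the second does not vanish there. If they
never vanish together, the arc property allows at most three zero components. So there are
at most three in either case. Two pairs determine $B$, and the proof of
Theorem~\ref{thm:codes}(i) gives a $\ea{2q+2}{2}{2q-1}{q-1}_q$ code. It has $\Delta=q-3$,
and its arc distinguishes it from every code~\eqref{eq:code}.

\subsection{The hypothesis \texorpdfstring{$k\ge3$}{k >= 3}}

Let $k=2$, $q\ge5$ and $q\equiv2\pmod3$. Cubing permutes $\F_q$, so every member of
$\langle X^3,Y^3\rangle$ has exactly one rational root and at most two zero components on
the pairs. A qudit with this kernel can therefore be added to the $q+1$ pairs of
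Eq.~\eqref{eq:code}. With suitable scalars this gives a code of length $2q+3$ with
$\Delta=q-3$. The class $X^3$ has a vector that vanishes on the new qudit and on both qudits
of a pair. No code~\eqref{eq:code} with $k=2$ has such a class, so the list in
Theorem~\ref{thm:class} is incomplete for two logical qudits.

\end{document}
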